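# Uniform-in-Time Shadowing without Loss of Order for Langevin Monte Carlo and Discretizations of Dissipative Elliptic SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Without log-concavity, the sharp long-time error bounds for Langevin Monte Carlo (LMC) concern the law of a single iterate. We prove that the whole numerical trajectory stays close to one exact trajectory, for all time and without loss of order. We consider SDEs on $\mathbb R^d$ that have a one-sided Lipschitz drift and a Lipschitz, uniformly elliptic diffusion, and are dissipative in all moments. The underdamped Langevin SDE with a Lipschitz, dissipative force is also covered. Suppose that a Markov scheme has uniformly bounded moments and finite-time strong order $q$ in every $L^r$. Then, for each finite $p\ge2$, it can be coupled with an exact solution, driven by a different Brownian motion, so that the $L^p$ error is $O(h^q)$ uniformly in time. No contractivity, log-Sobolev inequality or Wasserstein ergodicity is assumed. In general the constants depend on the equation, and hence on $d$. For potentials that are strongly convex at large distances, and under the smoothness conditions of (Yang & Wang, 2025), we obtain the optimal bound $O(\sqrt d\,h)$ for the LMC trajectory. The proof converts mixing in total variation into small displacements of whole paths.

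## 1. Introduction

A standard way to sample from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ is to simulate the Langevin SDE

$$\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{1}$$

Its Euler discretization with step $h$ is the LMC algorithm

$$Y_{k+1}=Y_k-h\nabla U(Y_k)+\sqrt{2h}\,\zeta_{k+1}, \tag{2}$$

where the $\zeta_k$ are independent standard Gaussian vectors. On a fixed time interval, (2) follows a solution of (1) with error $O(h)$ for smooth potentials. The classical error constant grows exponentially with the length of the interval (Milstein, 1988; Tretyakov & Zhang, 2013), while a sampler is run for a long time.

**Related literature.** If $U$ is strongly convex, two solutions driven by the same noise contract. Milstein's mean-square theorem then extends to infinite time, and the error between the trajectories is $O(\sqrt d\,h)$ (Li et al., 2022). Pedrotti & Whalley (2026) removed the third-derivative condition from the resulting $\mathcal W_2$ bound. Contractivity also underlies the time-uniform transport inequalities on path space of (Djellout et al., 2004).

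Yang & Wang (2025) replaced contractivity by exponential ergodicity in $\mathcal W_2$, which they deduce from a log-Sobolev inequality (LSI) following (Wang, 2020). They keep the rate $\sqrt d\,h$, but their conclusion compares the law of one iterate with $\pi$. See (Lyu et al., 2026) for underdamped schemes. Contraction of time marginals in $\mathcal W_p$ is studied in (Monmarché, 2026). Lu (2026) proved it, with dimension-free constants, for semiconvex potentials that are strongly convex at large distances. Bounds on marginals do not control trajectories, because the optimal couplings at different times need not fit together.

Reflection and sticky couplings do couple trajectories (Eberle, 2016; Eberle & Zimmer, 2019; Majka et al., 2020). They repair a discrepancy of size $\varepsilon$ at the price of an excursion of size one with probability of order $\varepsilon$. This is harmless in $L^1$, but gives only $\varepsilon^{1/p}$ in $L^p$. The following question remains.

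**(Q).** *Without contractivity, does a numerical trajectory stay close to an exact one for all time, with the order that the scheme has in finite time?*

For deterministic hyperbolic systems this is the shadowing lemma (Bowen, 1975), in which one may change the initial point. Statistical versions appear in (Ornstein & Weiss, 1991; Todorov, 2014). We keep the initial point and change the Brownian motion. On finite intervals, this freedom was used in (Alfonsi et al., 2014) to improve the order of the Euler scheme.

**Our contributions.** We answer (Q) affirmatively for dissipative SDEs with one-sided Lipschitz drift and elliptic or kinetic noise.

- We prove an infinite-time fundamental theorem (Theorem 3.4, Corollary 3.5). A scheme with uniformly bounded moments and finite-time order $q$ in every $L^r$ is shadowed for all time with order $q$. In particular, for these equations and schemes, the $\mathcal W_2$-ergodicity hypothesis of (Yang & Wang, 2025) is not needed to obtain the order.
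- LMC is shadowed with order one for every dissipative potential satisfying their smoothness conditions, with a constant depending on the potential. If $U$ is also strongly convex at large distances, the error is $O(\sqrt d\,h)$ (Theorem 2.4).
- The main tool is that the law of the entire path depends on the starting point in a Lipschitz way, for a weighted $L^p$ transport distance and uniformly in the horizon (Theorem 3.3).

Our couplings are existence results. We make no claim about the error when both trajectories use the same noise, and we do not obtain dimension-free constants from an LSI alone.

Section 2 states the result for LMC and outlines the proof. Section 3 develops the general framework, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Main Results

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. All exponents $p,r$ are finite. For $n\in\mathbb N_0$ let $I_n=[n,n+1]$. The total variation distance takes values in $[0,1]$. Constants $C,c>0$ may change from line to line.

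### 2.1. Assumptions on the Potential

**Assumption 2.1** (Dissipativity). There are $\mu,\mu'>0$ with $\langle x,\nabla U(x)\rangle\ge\mu|x|^2-\mu'd$ for all $x$.

**Assumption 2.2** (Smoothness). $U\in C^3$, $\nabla U$ is $L$-Lipschitz, and for some $L_0>0$,
$$|\nabla U(0)|\le L_0\sqrt d,\qquad |\nabla\Delta U(x)|\le L_0(\sqrt d+|x|).$$

These correspond to Assumptions 2.1, 2.6 and 2.8 of (Yang & Wang, 2025). The next assumption is used only to control the dimension dependence.

**Assumption 2.3** (Convexity at large distances). There are $m,R>0$ with $\langle x-y,\nabla U(x)-\nabla U(y)\rangle\ge m|x-y|^2$ whenever $|x-y|\ge R$.

### 2.2. Main Result for Langevin Monte Carlo

**Theorem 2.4** (Shadowing of LMC). *Let Assumptions 2.1 and 2.2 hold, let $p\ge2$, and let $0<h\le1\wedge\frac{\mu}{2L^2}$.*

*(i) If $Y_0$ has moments of all orders, the chain (2) can be coupled with a solution $X$ of (1) such that $X_0=Y_0$ and*
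$$\sup_{n\in\mathbb N_0}\Big\|\max_{kh\in I_n}|X_{kh}-Y_k|\Big\|_p\le Ch. \tag{3}$$
*Here $C$ depends on $p$, $d$, $U$ and the law of $Y_0$, but not on $h$.*

*(ii) If Assumption 2.3 holds and $\|Y_0\|_p\le\sigma\sqrt d$, there is such a coupling with*
$$\sup_{n\in\mathbb N_0}\Big\|\max_{kh\in I_n}|X_{kh}-Y_k|\Big\|_p\le C\sqrt d\,h, \tag{4}$$
*where $C$ depends only on $p,\mu,\mu',L,L_0,m,R,\sigma$.*

One coupling serves for all $n$. Summing the $p$-th powers in (3) with weights $(1+n)^{-2}$ therefore gives, almost surely,
$$|X_{kh}-Y_k|\le\Xi\,h\,(1+kh)^{2/p}\quad\text{for all }k,\qquad\text{where }\|\Xi\|_p\le C.$$

The rate (4) is optimal. For $U=|x|^2/2$ and $Y_0=0$, every coupling satisfies
$$\|X_{kh}-Y_k\|_2\ge\|Y_k\|_2-\|X_{kh}\|_2\xrightarrow[k\to\infty]{}\sqrt d\,\big((1-h/2)^{-1/2}-1\big)\ge\sqrt d\,h/4.$$

*Table 1.* Uniform-in-time mean-square bounds for LMC, under each paper's smoothness conditions.

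| | Condition on $U$ | Object controlled | Error |
|---|---|---|---|
| Li et al. (2022) | strongly convex | trajectory, same noise | $\sqrt d\,h$ |
| Yang & Wang (2025) | dissipative, LSI | law of one iterate | $\sqrt d\,h$ |
| Theorem 2.4(ii) | convex at large distances | trajectory, new noise | $\sqrt d\,h$ |
| Theorem 2.4(i) | dissipative | trajectory, new noise | $C(U,d)\,h$ |

### 2.3. Overview of Proof

Let $A_N$ be the Lipschitz constant of the map from a starting point to the law of the path on $[0,N]$. We show that $A_N\le C+A_N/2$. Consider two starting points at a small distance $\eta$.

**Step 1.** Far from the origin, dissipativity gives contraction in a weighted metric.

**Step 2.** In the remaining region, Girsanov's theorem turns the displacement into a change of density of size $O(\eta)$.

**Step 3.** After a time $T$, mixing cancels all but a fraction $O(e^{-cT})$ of this change. Doing so directly would move a mass $\eta$ by a distance of order one. We instead join the paths to be matched by a homotopy with fixed endpoints, and slide a mass of order one along it by a distance $O(\eta)$.

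**Step 4.** We convert the remaining change of density back into displacements at $T$ different times. Each is treated using $A_N$ itself, so it is never amplified by the flow for more than one time unit. The total cost is $CTe^{-cT}(1+A_N)\eta$.

**Step 5.** A bound on the sum of the errors over a long window yields contraction at some time in that window. We restart the coupling there.

## 3. A Non-Contractive Framework for Uniform-in-Time Shadowing

### 3.1. SDEs and Conditions

Consider
$$\mathrm dX_t=f(X_t)\,\mathrm dt+g(X_t)\,\mathrm dW_t, \tag{5}$$
with $f:\mathbb R^d\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^{d\times d'}$. Let $X^x$ be the solution started at $x$, let $\mathbf P_x$ be its law on path space, and let $P_t(x,\cdot)$ be the law of $X_t^x$.

A *controlled path* with control $u$ and Brownian motion $B$ is a solution of
$$\mathrm dZ_t=f(Z_t)\,\mathrm dt+g(Z_t)(u_t\,\mathrm dt+\mathrm dB_t).$$
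Controls are progressively measurable, vanish after a fixed time, and satisfy $[u]:=(\int|u_t|^2\mathrm dt)^{1/2}<\infty$ almost surely.

**Condition (C1)** (Monotonicity). The drift $f$ is locally Lipschitz, and for some $L>0$ and all $x,y$,
$$\langle x-y,f(x)-f(y)\rangle\le L|x-y|^2,\qquad\|g(x)-g(y)\|_F\le L|x-y|.$$

**Condition (C2)** (Dissipativity). There are $C_0,\lambda>0$ such that, for every $r\ge2$ and some $C_r$,
$$\|X_t^x\|_r\le C_0e^{-\lambda t}|x|+C_r\qquad\text{for all }x,t.$$

**Condition (C3)** (Steering). For $z,y\in\mathbb R^d$ there is a controlled path $Z^{z,y}$ on $[0,1]$, with control $u^{z,y}$ and with the Brownian motion $W$ of $X^y$. It is non-anticipating and measurable in $(z,y,W)$, and satisfies
$$Z_0^{z,y}=z,\qquad Z_1^{z,y}=X_1^y,\qquad u^{y,y}=0.$$
Moreover, for every $r\ge2$,
$$\Big\|\sup_{t\le1}|Z_t^{z,y}-Z_t^{z',y}|\Big\|_r+\big\|[u^{z,y}-u^{z',y}]\big\|_r\le C_r(1+|z-y|)|z-z'|. \tag{6}$$

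**Condition (C4)** (Contraction at large distances). $g=\sqrt2I$, and for some $m,R>0$ we have $\langle x-y,f(x)-f(y)\rangle\le-m|x-y|^2$ whenever $|x-y|\ge R$.

We call (C1)–(C3) the *general case*, and (C1) with (C4) the *dimension-free case*. In the dimension-free case, all constants in Lemma 3.2 and Theorems 3.3 and 3.4 depend on the equation only through $L,m,R$.

**Proposition 3.1.** *(i) Let (C1) hold. If $gg^\top\succeq\sigma_0I$ for some $\sigma_0>0$, then (C3) holds, with constants depending only on $r,L,\sigma_0$.*

*(ii) Let (C1) hold. Then (C2) holds if, for some $\mu>0$ and every $r\ge2$,*
$$\sup_x\big(\langle x,f(x)\rangle+r\|g(x)\|_F^2+\mu|x|^2\big)<\infty.$$

*(iii) Let $U\in C^2$ have a Lipschitz gradient and satisfy Assumption 2.1. For every $\gamma>0$, (C1)–(C3) hold for the underdamped equation*
$$\mathrm d\xi_t=v_t\,\mathrm dt,\qquad \mathrm dv_t=-(\nabla U(\xi_t)+\gamma v_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t.$$

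### 3.2. Mixing along Homotopies

Fix $p\ge2$. The next lemma says that a perturbation of the first time unit can be undone, with high probability, by deforming paths continuously while keeping their endpoints.

**Lemma 3.2.** *Let $K$ be a bounded set in the general case, and let $K=\mathbb R^d$ in the dimension-free case. There are $C_1,c_1>0$, and for every integer $T\ge3$ a constant $\Lambda\ge1$, with the following property.*

*Let $x\in K$. Let $\phi$ be a probability density with respect to $\mathbf P_x$ that depends only on the path on $[0,1]$ and satisfies $|\phi-1|\le\frac12$. Then there are random paths $(Z^s)_{s\in[0,1]}$ on $[0,T]$ and an event $G$ such that, with $\Gamma_s=\mathbb P(G\cap\{Z^s\in\cdot\})$:*

*(a) $\mathbb P(G)\ge1-C_1e^{-c_1T}$;*

*(b) $\Gamma_0\le\phi\mathbf P_x$, $\Gamma_1\le\mathbf P_x$, and $\Gamma_s\le\Lambda\mathbf P_x$ for all $s$, as measures on paths on $[0,T]$;*

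*(c) on $G$, the endpoint $Z_T^s$ does not depend on $s$;*

*(d) $\|\mathbf 1_G\sup_{t\le T}|Z_t^s-Z_t^{s'}|\|_{2p}\le\Lambda|s-s'|$.*

### 3.3. Lipschitz Dependence of the Path Law

For $a\ge0$ put $V(x)=(1+|x|)^a$. In the spirit of (Hairer & Mattingly, 2008), define the metric
$$\varrho(x,y)=\inf\int_0^1V(z_s)|\dot z_s|\,\mathrm ds,$$
where the infimum runs over piecewise $C^1$ curves from $x$ to $y$. Then
$$|x-y|\le\varrho(x,y)\le|x-y|\,\big(V(x)\vee V(y)\big). \tag{7}$$
For laws on path space, set
$$\mathbf W_N(\mathbf Q,\mathbf Q')=\inf_{Z\sim\mathbf Q,\;Z'\sim\mathbf Q'}\Big(\sum_{n=0}^{N-1}\mathbb E\sup_{t\in I_n}\varrho(Z_t,Z_t')^p\Big)^{1/p}.$$

**Theorem 3.3.** *In both cases there are $a\ge0$ and $A<\infty$, depending only on $p$ and the equation, such that*
$$\mathbf W_N(\mathbf P_x,\mathbf P_y)\le A\,\varrho(x,y)\qquad\text{for all }N\in\mathbb N,\ x,y\in\mathbb R^d.$$
*In the dimension-free case $a=0$, so that $\varrho$ is the Euclidean distance.*

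### 3.4. The Uniform-in-Time Shadowing Theorem

A *scheme* with step $h\in(0,1]$ is any time-homogeneous Markov chain $(Y_k)$ on $\mathbb R^d$. Write $Y^y$ for the chain started at $y$. Fix couplings of $Y^y$ and $X^y$ that depend measurably on $y$, for example those with the same noise.

**Theorem 3.4.** *Consider either case, with $\varrho$ as in Theorem 3.3. There are $T_*\in\mathbb N$ and $C,c>0$, depending only on $p$ and the equation, for which the following holds. Given a scheme, define*
$$\mathcal E(y)=\Big\|\max_{kh\le T_*}\varrho(X_{kh}^y,Y_k^y)\Big\|_p,\qquad\delta=\sup_k\|\mathcal E(Y_k)\|_p.$$
*Then every joint law of $(X_0,Y_0)$ extends to a coupling of the scheme with a solution $X$ of (5) such that*
$$\Big\|\max_{kh\in I_n}|X_{kh}-Y_k|\Big\|_p\le C\delta+Ce^{-cn}\|\varrho(X_0,Y_0)\|_p\qquad\text{for all }n\in\mathbb N_0. \tag{8}$$

**Corollary 3.5** (Infinite-time fundamental theorem). *Let (C1)–(C3) hold and let $q>0$. Suppose that a family of schemes satisfies, for all $r\ge2$, $T\ge1$ and $h\le h_0\le1$,*
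$$\sup_k\|Y_k\|_r\le C_r,\qquad\Big\|\max_{kh\le T}|X_{kh}^y-Y_k^y|\Big\|_r\le C_{r,T}(1+|y|)^{b_{r,T}}h^q, \tag{9}$$
*with constants independent of $h$ and $y$. Then, for every $p\ge2$, each scheme can be coupled with a solution of (5) such that $X_0=Y_0$ and*
$$\sup_n\Big\|\max_{kh\in I_n}|X_{kh}-Y_k|\Big\|_p\le Ch^q.$$
*Moreover, (5) has a unique invariant law $\pi$, and $\mathcal W_p(\mathrm{Law}(Y_k),\pi)\le C(h^q+e^{-ckh})$. The constants $C,c$ do not depend on $h$ or $k$.*

## 4. Examples

**a) Gaussian mixture.** Let $U(x)=\frac12|x|^2-\log\cosh\langle\theta,x\rangle$, the first test case of (Yang & Wang, 2025). Since $|\nabla U(x)-x|\le|\theta|$, Assumption 2.3 holds with $m=\frac12$ and $R=4|\theta|$. The constants in Assumptions 2.1 and 2.2 also depend only on $|\theta|$, so (4) applies.

**b) Non-convexity at every scale.** Let $U$ be smooth on $\mathbb R^2$ and equal to $r^2(2+\cos4\vartheta)$ in polar coordinates for $r\ge1$. Assumptions 2.1 and 2.2 hold by homogeneity. The tangential second derivative equals $-10$ along $\vartheta=0$, so Assumption 2.3 fails, again by homogeneity. The bound (3) still applies.

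**c) Mixing alone is not enough.** Let $X$ be Brownian motion on the circle $\mathbb R/2\pi\mathbb Z$, started at $0$. It is elliptic and exponentially ergodic. The scheme $Y_{k+1}=Y_k+h^2+\sqrt h\,\zeta_{k+1}$, $Y_0=0$, has finite-time order one.

Take $1/h\in\mathbb N$ and any coupling. Let $D_k$ be the difference of the lifts of $Y_k$ and $X_{kh}$ to $\mathbb R$, so that $\mathbb ED_k=kh^2$. Let $J_n$ be the multiple of $2\pi$ nearest to $D_{n/h}$. Then $\mathbb EJ_n/n\to h$, and $\|J_{n+1}-J_n\|_4\le C$.

Let $E_n$ be the event that the two processes are at distance at least $1$ at some grid time in $I_n$. We have $J_{n+1}=J_n$ unless $E_n$ occurs or an increment of $D$ within $I_n$ exceeds $4$ in modulus. Hölder's inequality gives
$$h\le C\big(\sup_n\mathbb P(E_n)+h^{-1}e^{-2/h}\big)^{3/4}.$$
For small $h$, the left side of (3) with $p=2$ is thus at least $ch^{2/3}$. Hence Corollary 3.5 is not a formal consequence of ergodicity. Its proof uses that the steering in (C3) is continuous in $z$, which cannot be arranged on the circle.

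## 5. Conclusion and Future Work

Under (C1)–(C3), the finite-time order of a scheme with bounded moments persists for all time at the level of trajectories, once the exact solution is allowed its own noise. For LMC the constant is of order $\sqrt d$ under Assumptions 2.1–2.3. We leave open whether (4) holds from a stationary start under a dimension-free LSI, and whether the coupling can be simulated efficiently.

## A. Auxiliary Lemmas

Condition (C1) is in force throughout, so (5) has unique non-explosive strong solutions. We abbreviate the Burkholder–Davis–Gundy inequality by BDG.

**Lemma A.1** (Stability). *Let $\mathrm dD=\alpha\,\mathrm dt+\mathrm d\mathcal M$, where $\mathcal M$ is a continuous local martingale. Suppose that, for some progressive $b\ge0$,*
$$\langle D,\alpha\rangle\le L|D|^2+b|D|,\qquad \mathrm d\operatorname{tr}\langle\mathcal M\rangle\le(L|D|+b)^2\,\mathrm dt.$$
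*Then $\|\sup_{t\le T}|D_t|\|_r\le C(L,r,T)\,(\|D_0\|_r+\|[b]\|_r)$ for $r\ge2$.*

*Proof.* Let $S_t=\sup_{s\le t}|D_s|$. Itô's formula gives
$$|D_t|^2\le|D_0|^2+C\int_0^t(|D|^2+b^2)\,\mathrm ds+2\int_0^t\langle D,\mathrm d\mathcal M\rangle.$$
By BDG and Young's inequality, the running supremum of the last term has $L^{r/2}$ norm at most
$$C\Big\|S_t\Big(\int_0^t(|D|^2+b^2)\,\mathrm ds\Big)^{1/2}\Big\|_{r/2}\le\tfrac12\|S_t\|_r^2+C\int_0^t\|S_s\|_r^2\,\mathrm ds+C\|[b]\|_r^2.$$
Localization and Gronwall's inequality finish the proof. $\square$

In particular, with $C=C(L,r,T)$,
$$\Big\|\sup_{t\le T}|X_t^x-X_t^y|\Big\|_r\le C|x-y|,\qquad\Big\|\sup_{t\le T}|X_t^x|\Big\|_r\le C\big(|x|+|f(0)|+\|g(0)\|_F\big). \tag{10}$$

To *switch off* a control at a stopping time $\tau$ means to follow the controlled path up to $\tau$, and then to solve (5) with the same Brownian motion.

**Lemma A.2** (From controls to densities). *Let $Z$ be a controlled path from $x$, and define its exponent by $\ell=\int\langle u,\mathrm dB\rangle+\frac12[u]^2$. For measurable $F\ge0$,*
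$$\mathbb E[e^{-\ell}F(Z)]\le\int F\,\mathrm d\mathbf P_x,$$
*with equality if $[u]$ is bounded.*

*Proof.* For bounded $[u]$, use Girsanov's theorem and uniqueness in law. In general, switch off the control when $\int_0^t|u|^2$ reaches $j$. This changes neither $Z$ nor $\ell$ on $\{[u]^2<j\}$. Restrict the expectation to this event and let $j\to\infty$. $\square$

**Lemma A.3** (From densities to controls). *Let $M$ be a probability density with respect to $\mathbf P_x$ that depends only on the path on $[0,T]$ and satisfies $|M-1|\le\frac12$. Then $M\mathbf P_x$ is the law of a controlled path whose control vanishes after $T$ and satisfies*
$$\|[u]\|_r\le C(r)\,\|M-1\|_{L^r(\mathbf P_x)},\qquad r\ge2.$$

*Proof.* By martingale representation,
$$M_t:=\mathbb E[M(X^x)\mid\mathcal F_t^W]=1+\int_0^t\langle w,\mathrm dW\rangle\in[\tfrac12,\tfrac32].$$
Put $u_t=w_t/M_t$. Under $M(X^x)\mathbb P$, the process $B=W-\int u\,\mathrm dt$ is a Brownian motion, and $X^x$ is a controlled path with law $M\mathbf P_x$. Since $[u]\le2[w]$, the bound follows from BDG and Doob's inequality. $\square$

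## B. Proof of Proposition 3.1

*(i)* We use a coupling by change of measure of the type in (Wang, 2011). On $[0,1)$ let
$$\mathrm dZ^{z,y}=\Big(f(Z^{z,y})-\frac{Z^{z,y}-X^y}{1-t}\Big)\mathrm dt+g(Z^{z,y})\,\mathrm dW,\qquad Z_0^{z,y}=z.$$
Then $Z^{y,y}=X^y$. The process $D^{z,z'}=(Z^{z,y}-Z^{z',y})/(1-t)$ satisfies the hypotheses of Lemma A.1 with $b=0$, because the singular drift cancels. Hence
$$\Big\|\sup_{t<1}|D_t^{z,z'}|\Big\|_r\le C|z-z'|.$$
Taking $z'=y$ shows that $Z^{z,y}$ extends continuously to $t=1$, with value $X_1^y$.

The control is $u^{z,y}=-g^+(Z^{z,y})D^{z,y}$, where $g^+=g^\top(gg^\top)^{-1}$ and $\|g^+\|\le\sigma_0^{-1/2}$. The map $g^+$ is $2L/\sigma_0$-Lipschitz, by the identity
$$g_1^+-g_2^+=g_1^+(g_2-g_1)g_2^+-(I-g_1^+g_1)(g_2-g_1)^\top(g_2g_2^\top)^{-1}.$$
Therefore $|u^{z,y}-u^{z',y}|\le C|D^{z,z'}|(1+|D^{z,y}|)$, and Hölder's inequality gives (6).

*(ii)* Let $\mathcal L$ be the generator and let $H=1+|x|^2$. The hypothesis gives
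$$\mathcal LH^{r/2}\le-\lambda rH^{r/2}+C_r \tag{11}$$
with $\lambda=\mu/2$. Thus $\mathbb EH^{r/2}(X_t^x)\le e^{-\lambda rt}H^{r/2}(x)+C_r$, and taking $r$-th roots gives (C2).

*(iii)* Condition (C1) is clear. Following (Mattingly et al., 2002), take
$$H=1+U(\xi)-\min U+\tfrac14|v|^2+\tfrac14|v+\gamma\xi|^2.$$
This function is comparable to $1+|\xi|^2+|v|^2$, and
$$\mathcal LH=-\tfrac\gamma2|v|^2-\tfrac\gamma2\langle\xi,\nabla U(\xi)\rangle+\gamma d\le-cH+C,\qquad|\nabla_vH|^2\le CH.$$
So (11) holds with $\lambda=c/4$, which gives (C2).

For (C3) we proceed as in (Guillin & Wang, 2012). Let $w$ be the $\mathbb R^d$-valued cubic polynomial with $(w,\dot w)(0)=z-y$ and $(w,\dot w)(1)=0$. Write $X^y=(\xi,v)$ and set $Z^{z,y}=X^y+(w,\dot w)$. This is a controlled path with
$$\sqrt{2\gamma}\,u^{z,y}=\ddot w+\gamma\dot w+\nabla U(\xi+w)-\nabla U(\xi).$$
Since $w$ is linear in $z-y$ and $\nabla U$ is Lipschitz, (6) follows. $\square$

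## C. Proof of Lemma 3.2

Put $S=T-1$. Lipschitz constants in this appendix may depend on $T$, but are uniform in $x\in K$ and in $\phi$. Paths carry the supremum norm.

**Step 1: giving a family of paths a common endpoint.** Suppose that $X^s$, $s\in[0,1]$, are controlled paths from $x$ on $[0,S]$, all defined on one filtered space. Assume that the paths and their exponents are Lipschitz in $s$ in every $L^r$, and that the exponent of $X^0$ is bounded in $L^2$.

Let $W$ be the Brownian motion of $X^0$, and extend $X^0$ to $[0,T]$ without control. Define $Z^s=X^s$ on $[0,S]$. On $[S,T]$, let $Z^s$ be the path of (C3) with $z=X_S^s$ and $y=X_S^0$, driven by the increments of $W$. Then $Z^0=X^0$, and $Z_T^s=X_T^0$ for all $s$.

Apply (6) conditionally on the past at time $S$, together with Hölder's inequality and BDG. This shows that $Z^s$ and its exponent $\ell^s$ are Lipschitz in $s$ in every $L^r$. By Kolmogorov's criterion they have versions that are continuous in $s$, with $\mathbb E\sup_s|\ell^s|\le C_T$.

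Let $G_0=\{\sup_s\ell^s\le C_Te^T\}$ and $\Lambda_0=\exp(C_Te^T)$. Markov's inequality and Lemma A.2 give
$$\mathbb P(G_0)\ge1-e^{-T},\qquad\mathbb P(G_0\cap\{Z^s\in\cdot\})\le\Lambda_0\mathbf P_x. \tag{12}$$

**Step 2: the general case.** We first establish mixing in total variation. For $z,y$ in a bounded set, (6) provides a level $l$ such that the exponent of $Z^{z,y}$ is at most $l$ with probability at least $\frac12$. Since $Z_1^{z,y}=X_1^y$, Lemma A.2 shows that $P_1(z,\cdot)$ and $P_1(y,\cdot)$ have common mass at least $e^{-l}/2$. Also, (C2) gives $\mathbb E|X_t^x|^2\le Ce^{-ct}|x|^2+C$.

These are the hypotheses of Harris' theorem (Hairer et al., 2011, Theorem 1.5). It yields a unique invariant law $\pi$, and
$$\|P_t(x,\cdot)-\pi\|_{\rm TV}\le Ce^{-ct}(1+|x|^2). \tag{13}$$

We now rotate the noise, as in the Maurey–Pisier argument (Pisier, 1986). Let $W,W'$ be independent Brownian motions. Let $X^s$ solve (5) from $x$, driven by
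$$W^s=\cos(\tfrac{\pi s}2)\,W+\sin(\tfrac{\pi s}2)\,W'.$$
Lemma A.1, with $b=\frac\pi2|s-s'|\,\|g(X^{s'})\|_F$, and (10) show that $X^s$ is Lipschitz in $s$ in every $L^r$. There are no controls, so Step 1 applies.

Consider the object $((Z^s)_s,\mathbf 1_{G_0})$ under the two probability measures $\mathbb P^\phi=\phi(X^0)\mathbb P$ and $\mathbb P$. The path $Z^0$ has law $\phi\mathbf P_x$ under the first and $\mathbf P_x$ under the second.

The path $Z^1$ is a function of $X_S^0$, of $W'$, and of the increments of $W$ after $S$. Under both measures these three variables are independent, and the last two are Brownian. Hence the two laws of $Z^1$ are no further apart in total variation than the two laws of $X_S^0$. By the Markov property at time $1$, the bound $\phi\le\frac32$ and (13), this distance is at most $Ce^{-cT}$.

Couple the two objects so that their paths $Z^1$ agree with maximal probability. Run through the first family from $s=0$ to $1$, then through the second from $s=1$ to $0$, and reparametrize by $[0,1]$. Let $G$ be the event that the two copies of $Z^1$ agree and both copies of $G_0$ occur. Then
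$$\mathbb P(G^c)\le Ce^{-cT}+\tfrac52e^{-T},$$
which is (a). Properties (b)–(d) follow from Step 1, from $\mathbb P^\phi\le\frac32\mathbb P$, and from the agreement of the two families at the junction.

**Step 3: the dimension-free case.** Proposition 3.1(i) gives (C3) with constants depending only on $L$ and $r$. By Lemma A.3, $\phi\mathbf P_x$ is the law of a controlled path $X$ whose control $u$ vanishes after time $1$ and satisfies $\|[u]\|_r\le C(r)$. Call its Brownian motion $W$.

Let $X'$ solve (5) from $x$, driven by $W$ on $[0,1]$. After time $1$, couple it to $X$ by reflection (Lindvall & Rogers, 1986) until their first meeting time $\tau\ge1$, and let the two coincide afterwards. Put $e_t=(X_t-X_t')/|X_t-X_t'|$ for $1\le t<\tau$, and $e_t=0$ otherwise. Thus $X'$ is driven by $\int(I-2ee^\top)\,\mathrm dW$ and has law $\mathbf P_x$.

We bound $\tau$ by a concave Lyapunov function, as in (Eberle, 2016). Let $D_t=|X_t-X_t'|$ and $b=(L+m)R$. On $[1,\tau)$,
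$$\mathrm dD\le(b-mD)\,\mathrm dt+2\sqrt2\,\langle e,\mathrm dW\rangle.$$
The increasing function $\chi(D)=1+D+H(1-e^{-bD/2})$ satisfies
$$4\chi''+(b-mD)\chi'\le b-mD-\tfrac12Hb^2e^{-bD/2}\le-1-\tfrac m2D\le-c\chi,$$
provided that $H=H(b,m)$ is large. Lemma A.1 gives $\mathbb ED_1\le C$. Hence
$$\mathbb P(\tau>S)\le e^{-c(S-1)}\,\mathbb E\chi(D_1)\le Ce^{-cT}.$$

We now rotate only the component of the noise along $e$. Let $w$ be an independent scalar Brownian motion, and set
$$\mathrm dW^s=\mathrm dW+e\big((\cos\pi s-1)\langle e,\mathrm dW\rangle+\sin\pi s\,\mathrm dw\big).$$
Each $W^s$ is a Brownian motion, by Lévy's theorem. Let $X^s$ be the path from $x$ with control $(1-s)u$ and Brownian motion $W^s$. Then $X^0=X$ and $X^1=X'$.

The trace of the quadratic variation of $W^s-W^{s'}$ grows at rate at most $\pi^2|s-s'|^2$, whatever the dimension. Lemma A.1 therefore gives dimension-free Lipschitz bounds for $X^s$. The exponent of $X^s$ is
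$$(1-s)\int_0^1\langle u,\mathrm dW\rangle+\tfrac12(1-s)^2[u]^2,$$
which has such bounds as well.

Apply Step 1 and put $G=G_0\cap\{\tau\le S\}$. On $G$ the final steering of $X^1$ is trivial, so $Z^1=X'$. This gives $\Gamma_1\le\mathbf P_x$. The remaining assertions follow from Step 1 and the bound on $\tau$. $\square$

## D. Proof of Theorem 3.3

Define
$$D_N(x)=\limsup_{y\to x}\frac{\mathbf W_N(\mathbf P_x,\mathbf P_y)}{|x-y|},\qquad A_N=\sup_x\frac{D_N(x)}{V(x)}.$$
Using the same noise, (7) and (10) give $\mathbf W_N(\mathbf P_x,\mathbf P_y)\le C_NV(x)|x-y|$ for $|x-y|\le1$. Thus $A_N<\infty$, and $x\mapsto\mathbf P_x$ is locally Lipschitz. Integration along curves yields
$$\mathbf W_N(\mathbf P_x,\mathbf P_y)\le A_N\,\varrho(x,y). \tag{14}$$
It remains to bound $A_N$ uniformly in $N$.

We shall use the following *restart inequality*. If $Z$ and $Z'$ both evolve according to (5) after an integer time $n$, then
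$$\mathbf W_N(\mathrm{Law}\,Z,\mathrm{Law}\,Z')\le\Big(\sum_{j<n}\mathbb E\sup_{I_j}\varrho(Z,Z')^p\Big)^{1/p}+A_N\|\varrho(Z_n,Z_n')\|_p. \tag{15}$$
To prove it, keep the paths up to time $n$, continue them by an optimal coupling of $\mathbf P_{Z_n}$ and $\mathbf P_{Z_n'}$, and use (14). Optimal couplings for a continuous nonnegative cost can be chosen measurably in the marginals (Villani, 2009, Corollary 5.22).

Write $\eta=|x-y|\le1$. No constant below depends on $N$ or $\eta$.

**Step 1: points far from the origin.** In the dimension-free case, take $a=0$ and $K=\mathbb R^d$, and skip this step.

In the general case, choose $n_0\in\mathbb N$ with $C_0e^{-\lambda n_0}\le\frac18$. With the same noise, (7), (10) and (C2) give
$$\|\varrho(X_{n_0}^x,X_{n_0}^y)\|_p\le C_*\eta\,\big\|1+|X_{n_0}^x|+|X_{n_0}^y|\big\|_{2pa}^a\le C_*\eta\,\big(|x|/4+C_a\big)^a,$$
where $C_*$ does not depend on $a\ge1$. Fix $a$ with $C_*2^{-a}\le\frac12$, and let $K=\{|x|\le4C_a\}$. Then (15) implies
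$$D_N(x)\le(C+\tfrac12A_N)V(x),\qquad x\notin K. \tag{16}$$

From now on $x\in K$. By (C2), (10) and the Markov property, all moments of
$$\sup_{I_n}V(X^z)\quad\text{and}\quad\sup_{I_n}\|g(X^z)\| \tag{17}$$
are bounded uniformly in $n$ and in $z$ within distance $1$ of $K$. In the dimension-free case these variables equal $1$ and $\sqrt2$. Consequently, for paths whose laws are dominated by a fixed multiple of such a $\mathbf P_z$, (7) and Hölder's inequality bound $\varrho$-distances in $L^p$ by Euclidean distances in $L^{2p}$.

**Step 2: from a displacement to a density.** Fix $\beta\ge1$, to be chosen later, and let $u=u^{x,y}$. Define
$$\tau=1\wedge\inf\Big\{t:\ \Big|\int_0^t\langle u,\mathrm dW\rangle\Big|\vee\Big(\int_0^t|u|^2\,\mathrm ds\Big)^{1/2}\ge\beta\eta\Big\}.$$
By (6) with $z=x$ and $z'=y$, and Doob's inequality, $\mathbb P(\tau<1)\le C\beta^{-2}$.

Let $Z$ be $Z^{x,y}$ with its control switched off at $\tau$. Using (6) before $\tau$ and (10) after it, we get
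$$\Big\|\sup_{t\le1}|Z_t-X_t^y|\Big\|_{4p}\le C\eta.$$
Moreover $Z_1=X_1^y$ on $\{\tau=1\}$, so $\|Z_1-X_1^y\|_{2p}\le C\beta^{-1/(2p)}\eta$.

Take $\eta$ so small that $\kappa:=8\beta\eta\le\frac14$. The exponent of $Z$ satisfies $|\ell|\le2\beta\eta$. By the equality case of Lemma A.2, the law of $Z$ is $M\mathbf P_x$ with $|\log M|\le2\beta\eta$. The density $M$ depends only on the path on $[0,1]$, because $Z$ is uncontrolled afterwards. Hence
$$M=1+\kappa(\phi-1)$$
for a density $\phi$ as in Lemma 3.2. By (15) and (17),
$$\mathbf W_N(\mathbf P_y,M\mathbf P_x)\le C\eta+C_2\beta^{-1/(2p)}A_N\eta, \tag{18}$$
where $C_2$ does not depend on $\beta$.

**Step 3: sliding along the homotopy.** This step is a transport version of the canonical path method (Diaconis & Stroock, 1991). Fix $T\ge3$ and apply Lemma 3.2 to $\phi$. By (c), on $G$ we may extend all the $Z^s$ beyond $T$ by one common solution of (5), driven by fresh noise. The inequalities in (b) remain valid.

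Decrease $\eta$ so that $\Lambda\kappa\le\frac14$, and put $J=\lfloor1/(2\Lambda\kappa)\rfloor\ge1/(4\Lambda\kappa)$. By (b),
$$\kappa\sum_{j=0}^{J-1}\Gamma_{j/J}\le\tfrac12\mathbf P_x\le M\mathbf P_x.$$
For each $j$, move the part $\kappa\Gamma_{j/J}$ of $M\mathbf P_x$ to $\kappa\Gamma_{(j+1)/J}$, using the joint law of $(Z^{j/J},Z^{(j+1)/J})$ on $G$. Leave the rest of $M\mathbf P_x$ in place. The changes telescope, and the resulting probability measure is
$$\mathbf Q=M\mathbf P_x+\kappa(\Gamma_1-\Gamma_0)=\mathbf P_x+\kappa(\phi\mathbf P_x-\Gamma_0)-\kappa(\mathbf P_x-\Gamma_1).$$
No path is changed after time $T$. By (b), (d) and (17),
$$\mathbf W_N(M\mathbf P_x,\mathbf Q)\le(\kappa J)^{1/p}\,\frac{C_T}{J}\le C_T'\,\kappa. \tag{19}$$

The measures $\phi\mathbf P_x-\Gamma_0$ and $\mathbf P_x-\Gamma_1$ are nonnegative, bounded by $\frac32\mathbf P_x$, and of mass $\mathbb P(G^c)$. Thus $\mathbf Q=(1+\kappa\psi)\mathbf P_x$, where $\psi$ depends only on the path on $[0,T]$ and
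$$|\psi|\le\tfrac32,\qquad\|\psi\|_{L^{4p}(\mathbf P_x)}\le Ce^{-c_1T/(4p)}. \tag{20}$$

**Step 4: from the remaining density back to displacements.** By Lemma A.3 and (20), $\mathbf Q$ is the law of a controlled path whose control $u'$ vanishes after $T$ and satisfies
$$\|[u']\|_{4p}\le C\kappa e^{-c_1T/(4p)}.$$
Let $X^{(n)}$ be this path with its control switched off at time $n$. Then $X^{(0)}\sim\mathbf P_x$ and $X^{(T)}\sim\mathbf Q$. The density of $X^{(n)}$ is a conditional expectation of $1+\kappa\psi$, so its law is at most $\frac32\mathbf P_x$.

The paths $X^{(n)}$ and $X^{(n+1)}$ agree up to time $n$, and both are uncontrolled after $n+1$. Apply Lemma A.1 on $I_n$ with $b=|g(X^{(n+1)})u'|$. Together with (17), this gives
$$\Big\|\sup_{I_n}\varrho(X^{(n)},X^{(n+1)})\Big\|_p\le C\Big\|\sup_{I_n}|X^{(n)}-X^{(n+1)}|\Big\|_{2p}\le C\|[u']\|_{4p}.$$
Use (15) at time $n+1$ and sum over $n<T$. We obtain
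$$\mathbf W_N(\mathbf Q,\mathbf P_x)\le C_3(1+A_N)\,\beta Te^{-c_1T/(4p)}\,\eta, \tag{21}$$
where $C_3$ depends on neither $\beta$ nor $T$.

**Conclusion.** Choose $\beta$ so that $C_2\beta^{-1/(2p)}\le\frac14$. Then choose $T$ so that $C_3\beta Te^{-c_1T/(4p)}\le\frac14$. Add (18), (19) and (21), divide by $\eta$, and let $y\to x$. This gives
$$D_N(x)\le C+\tfrac12A_N,\qquad x\in K.$$
Together with (16) and $V\ge1$, we get $A_N\le C+\frac12A_N$. Since $A_N$ is finite, $A_N\le2C$. In the dimension-free case, every constant used depends only on $p,L,m,R$. $\square$

## E. Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* We may assume that the right side of (8) is finite. Choose an integer $T_*\ge2$ with $A(T_*-1)^{-1/p}\le\frac12$. We build the coupling between deterministic grid times $0=s_0<s_1<\cdots$.

Suppose that it has been built up to $s_j=k_jh$, and let $\varepsilon_j=\|\varrho(X_{s_j},Y_{k_j})\|_p$. Conditionally on the joint past, draw a triple $(X',\bar X,Y')$ on $[0,T_*]$ by gluing two couplings along $\bar X$:

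- $(X',\bar X)$ is a measurably chosen optimal coupling of $\mathbf P_{X_{s_j}}$ and $\mathbf P_{Y_{k_j}}$ for $\mathbf W_{T_*}$;
- $(\bar X,Y')$ is the given coupling of the solution and the scheme started at $Y_{k_j}$.

Theorem 3.3 and the definition of $\delta$ give
$$\sum_{n<T_*}\mathbb E\sup_{I_n}\varrho(X',\bar X)^p\le A^p\varepsilon_j^p,\qquad\Big\|\max_{kh\le T_*}\varrho(\bar X_{kh},Y_k')\Big\|_p\le\delta.$$
For some $n\in\{1,\dots,T_*-1\}$, the $n$-th summand is at most $(\varepsilon_j/2)^p$. Choose a grid time $t\in I_n$ and set $s_{j+1}=s_j+t$. Append $X'$ and $Y'$ up to time $t$, and discard the rest. Then
$$\varepsilon_{j+1}\le\tfrac12\varepsilon_j+\delta,\qquad\Big\|\max_{s_j\le kh\le s_{j+1}}\varrho(X_{kh},Y_k)\Big\|_p\le A\varepsilon_j+\delta.$$

The time $t$ is deterministic, and each appended piece has the correct conditional law given the joint past. So $Y$ is the scheme, and $X$ has the law of a solution of (5). On an extension of the probability space, $X$ therefore solves (5) for some Brownian motion.

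Finally, $\varepsilon_j\le2^{-j}\varepsilon_0+2\delta$ and $1\le s_{j+1}-s_j\le T_*$. Each $I_n$ meets at most three of the intervals $[s_j,s_{j+1}]$, all with $j\ge n/T_*-1$. Together with (7), this proves (8). $\square$

*Proof of Corollary 3.5.* By (7), $\varrho(x,y)\le|x-y|(1+|x|+|x-y|)^a$. Hölder's inequality, (9) and (10) then give $\mathcal E(y)\le C(1+|y|)^bh^q$ for some $b$. The moment bounds in (9) imply $\delta\le Ch^q$. The first assertion is (8) with $X_0=Y_0$.

The invariant law was obtained in (13). It has all moments, by (C2), (13) and Fatou's lemma. The second assertion is (8) with $X_0\sim\pi$ independent of $Y_0$. $\square$

## F. Proof of the Main Result for LMC

Let $f=-\nabla U$ and $g=\sqrt2I$. By Proposition 3.1, Conditions (C1)–(C3) hold. Constants in (22) and (23) below depend only on $r,T,\mu,\mu',L,L_0$.

**Moments.** The assumptions force $\mu\le L$, so $\mu h\le\frac12$. They also give
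$$|y+hf(y)|^2\le(1-2\mu h+2L^2h^2)|y|^2+Cdh\le(1-\mu h)|y|^2+Cdh.$$
If $\mathbb E[\zeta\mid\xi]=0$ and $r\ge2$, then $\|\xi+\zeta\|_r^2\le\|\xi\|_r^2+(r-1)\|\zeta\|_r^2$. Indeed, $t\mapsto\|\xi+t\zeta\|_r^2$ has derivative zero at $0$, and second derivative at most $2(r-1)\|\zeta\|_r^2$ by Hölder's inequality. Therefore $\|Y_{k+1}\|_r^2\le(1-\mu h)\|Y_k\|_r^2+Cdh$, and
$$\sup_k\|Y_k\|_r\le\|Y_0\|_r+C\sqrt d. \tag{22}$$

**Finite-time error.** Drive $X^y$ and $Y^y$ by the same noise, and write $\underline s=h\lfloor s/h\rfloor$. Then
$$X_{kh}^y-Y_k^y=h\sum_{j<k}\big(f(X_{jh}^y)-f(Y_j^y)\big)+\mathcal R_k,\qquad\mathcal R_k=\int_0^{kh}\big(f(X_s^y)-f(X_{\underline s}^y)\big)\mathrm ds.$$
Itô's formula and integration by parts on each step give
$$\mathcal R_k=\int_0^{kh}(\underline s+h-s)\Big[\big((\nabla f)f+\Delta f\big)(X_s^y)\,\mathrm ds+\sqrt2\,\nabla f(X_s^y)\,\mathrm dW_s\Big].$$
By Assumption 2.2, $|((\nabla f)f+\Delta f)(x)|\le C(\sqrt d+|x|)$ and $\|\nabla f\|_F\le L\sqrt d$. The discrete Gronwall inequality, BDG and (10) now yield
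$$\Big\|\max_{kh\le T}|X_{kh}^y-Y_k^y|\Big\|_r\le e^{LT}\Big\|\max_{kh\le T}|\mathcal R_k|\Big\|_r\le C(\sqrt d+|y|)\,h. \tag{23}$$

*Proof of Theorem 2.4.* If $Y_0$ has all moments, (22) and (23) verify (9) with $q=1$. Corollary 3.5 gives (i).

Under Assumption 2.3 we are in the dimension-free case. Then $\varrho$ is Euclidean, and the constants of Theorem 3.4 depend only on $p,L,m,R$. Taking $r=p$ and $T=T_*$ in (22) and (23) gives $\delta\le C\sqrt d\,h$. Now (8) with $X_0=Y_0$ gives (ii). $\square$
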